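\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\m}{\bm{m}}
\newcommand{\g}{\bm{g}}
\newcommand{\uv}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\xh}{\hat{\bm{x}}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\Sm}{\bm{S}}
\newcommand{\Tm}{\bm{T}}
\newcommand{\one}{\bm{1}}
\newcommand{\zero}{\bm{0}}
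\newcommand{\Ts}{T_\mathrm{s}}
\newcommand{\Nc}{N_\mathrm{C}}
\newcommand{\Np}{N_\mathrm{P}}

\title{\LARGE \bf Distributed Time-Varying Convex Optimization without Smoothness:\\
Entropic Dual Regularization and the Exact Tracking Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a network can track the minimizer of a sum of strongly convex costs that drift at a bounded rate. The known guarantee for the dual-regularized prediction-correction ADMM has an error floor, while guarantees without a floor deteriorate with the conditioning of the costs. We remove both limitations by regularizing the dual with an entropy. The resulting error is proportional to the sampling period, for any prediction and correction horizons and with packets of finitely many bits. The costs may be non-smooth and include private constraints, and no bound on subgradients or multipliers is needed. We also determine the smallest possible worst-case error at each node of each graph, with its exact constant, and approach it with packets whose size does not depend on the conditioning. That size must be exponential in the dimension $n$. With packets of polynomial size, the loss on a fixed network lies between $(n/\log n)^{1/3}$ and $\sqrt n$.
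\end{abstract}

\section{Introduction}\label{sec:intro}
Consider $N\ge2$ nodes that cooperate to follow the trajectory
\begin{equation}\label{eq:problem}
\x_k^*=\argmin_{\x\in\reals^n}\sum_{i=1}^N f_i(\x;t_k),\qquad t_k=k\Ts .
\end{equation}
The cost $f_i$ is $\mu$-strongly convex, its gradient drifts at a rate of at most $C_0$, and only node $i$ has access to it. Each sampling period leaves room for $\Np$ prediction rounds and $\Nc$ correction rounds of communication between neighbors.

Bastianello, Simonetto and Carli \cite{source} address \eqref{eq:problem} by adding a quadratic term of weight $\epsilon$ to the dual and running a prediction-correction ADMM. Their main result \cite[Corollary~2]{source} bounds the asymptotic error of the stacked estimates by
\begin{equation}\label{eq:old}
\frac{\sqrt{d_\mathrm{M}}}{\mu}\Big[\frac{\eta_0(\epsilon)}{1-\eta_1(\epsilon)}+C(1+\psi_0\epsilon)\Big].
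\end{equation}
Here $d_\mathrm{M}$ is the largest degree, $\eta_0$ is proportional to $\Ts$, $\psi_0>0$, and $C$ is an assumed bound on the optimal multipliers. The costs must be $L$-smooth, and the horizons must be long enough to make $\eta_1<1$. The second term of \eqref{eq:old} persists however small $\Ts$ and $\epsilon$ are.

Unregularized methods avoid this floor, but their bounds grow with $L/\mu$ \cite{ling,simonetto} or with a metric subregularity constant \cite{dot}. Extrapolation gives errors of higher order in $\Ts$ \cite{extrap,sharp}, at the price of bounds on higher derivatives and of horizons that depend on the conditioning. Quantized tracking is studied in \cite{quantized}, where the quantization level enters the error. For static problems, the bit counts in \cite{tsitsiklis,korhonen} rest on a Lipschitz constant or a condition number. To our knowledge, it has not been shown that strong convexity and bounded drift alone allow an $O(\Ts)$ error over links of finite capacity.

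We show that they do. Our method replaces each conjugate cost by a log-partition function and follows the regularized dual solution with Newton steps. Its ingredients have a history. Self-concordance of log-partition functions is due to Bubeck and Eldan \cite{bubeck}, and its link with annealing \cite{kalai} to Abernethy and Hazan \cite{abernethy}. Necoara and Suykens \cite{necoara} apply Newton's method to a barrier-smoothed dual decomposition. Interior-point ideas have been used to track time-varying distributions \cite{narayanan} and centralized time-varying programs \cite{fazlyab}. What we add is the observation that both the bias of this regularization and the speed of its solution, measured in the local metric, can be bounded using only $\mu$ and $C_0$.

Let $D$ be the diameter of the graph, and set
\[
R:=\Np+\Nc\ge1,\qquad \delta:=C_0\Ts/\mu .
\]
We make the following contributions.

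$\bullet$ We give an algorithm with packets of $O(Nn^2\log(nN))$ bits whose asymptotic error at every node is at most $(1+100\sqrt{nN}\,D/R)\,\delta$ (Proposition~\ref{pr:main}). A variant with packets of $O(n\log(nN))$ bits has error $O(1+n\log(nN)D/R)\,\delta$ (Proposition~\ref{pr:short}). Neither requires $L$, $C$, or a condition on the horizons.

$\bullet$ We prove that the optimal worst-case error at node $i$ is exactly $\bar\tau_i\delta$, where $\bar\tau_i$ is the average delay, in samples, with which the costs can reach that node. It can be approached arbitrarily closely with packets whose size is independent of the costs (Proposition~\ref{pr:exact}).

$\bullet$ We prove that a power of the dimension is unavoidable. On every graph, every algorithm with $b$-bit packets has a worst-case error of order at least $(n/\log(nNb))^{1/3}\delta D/R$, once the first factor is large compared with $1+R/D$ (Proposition~\ref{pr:lower}).

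\vskip2mm
{\footnotesize
\noindent{\bf Notation.} The graph is undirected and connected, with hop distance $\dist(i,j)$. We write $\norm{\cdot}$ for the Euclidean norm and $\norm{\x}_{\Sm}^2=\x^\top\Sm\x$. Dropping the node index from $\w_i$, $\m_i$ denotes the stacked vector, and from $\Sg_i$, $\Sm_i$ the block-diagonal matrix. The vector $\one\otimes\x$ stacks $N$ copies of $\x$. Logarithms are natural unless a base is shown, and $O(\cdot)$ hides absolute constants only.\par}

\section{An Entropic Reformulation}\label{sec:ref}

This section fixes the communication model, introduces the regularized dual, and describes one distributed iteration on it.

\subsection{Problem formulation}
Write $f_{i,k}:=f_i(\cdot;t_k)$.

\smallskip
\begin{assumption}\label{as:main}
\emph{(i)} Each $f_{i,k}:\reals^n\to\reals\cup\{+\infty\}$ is closed and $\mu$-strongly convex. Its domain $\mathbb{X}_i$ does not depend on $k$, and the interiors of the $\mathbb{X}_i$ have a common point. \emph{(ii)} The difference $f_{i,k+1}-f_{i,k}$ is $C_0\Ts$-Lipschitz on $\mathbb{X}_i$, with $C_0>0$.
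\end{assumption}
\smallskip

This is weaker than \cite[Assumption~2]{source}, which asks for $L$-smooth costs with $\norm{\nabla_{t\x}f_i}\le C_0$.

Communication takes place in synchronous rounds. In each round a node sends one packet of $b$ bits to each neighbor. Node $i$ observes $f_{i,k}$ after round $kR$ and outputs $\x_{i,k}$ after round $kR+\Nc$. Its \emph{tracking error} is
\[
e_i:=\limsup_{k\to\infty}\norm{\x_{i,k}-\x_k^*}.
\]
The nodes know the graph, $\mu$ and $\delta$, and local computations are exact. Our lower bounds also allow a shared random seed, and let node $i$ see $f_i(\cdot;t)$ for all $t\le t_k$ at sample $k$. They therefore cover Taylor-based predictions.

For non-integer $s\ge0$, define $f_{i,s}$ by linear interpolation between samples, and let $\x_s^*$ minimize $\sum_i f_{i,s}$. We will use the following standard fact. If two $N\mu$-strongly convex functions differ by an $\ell$-Lipschitz function, then adding their quadratic growth inequalities shows that their minimizers satisfy
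\begin{equation}\label{eq:perturb}
\norm{\x-\x'}\le \ell/(N\mu).
\end{equation}
In particular, $\norm{\x_s^*-\x_{s'}^*}\le\delta|s-s'|$.

\subsection{Dual-regularized problem}
The dual of \eqref{eq:problem} minimizes the sum of the conjugate costs over multipliers that add up to zero. A quadratic regularization of the dual has a bias that grows with the multipliers. For instance, for two nodes with costs $\frac{\mu}{2}x^2\mp cx$, the regularized problem of \cite{source} has the primal solution $\pm\epsilon c/(1+\epsilon\mu)$ instead of $0$.

We instead replace the maximum that defines the conjugate by an integral. After scaling the multipliers by $1/\epsilon$, this gives
\begin{gather}
\min\Big\{\sum_{i} d_i(\w_i;s)\ :\ \sum_i\w_i=\zero\Big\},\label{eq:dual}\\
d_i(\w_i;s):=\log\int\exp\big(\ip{\w_i}{\x}-f_{i,s}(\x)/\epsilon\big)\,d\x .\nonumber
\end{gather}
Let $V_i(\x)$ be $f_{i,s}(\x)/\epsilon-\ip{\w_i}{\x}$ minus its minimum value. This function is non-negative and $\sigma^{-2}$-strongly convex, where $\sigma:=\sqrt{\epsilon/\mu}$. The gradient and Hessian of $d_i$ are the mean $\m_i$ and covariance $\Sg_i\succ0$ of the density proportional to $e^{-V_i}$. Hence a feasible $\w$ solves \eqref{eq:dual} exactly when all the means agree.

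The first lemma controls the bias in terms of the dimension only.

\smallskip
\begin{lemma}[Regularization error]\label{lem:bias}
For every $\w_i$, $s$ and $\x$:
\emph{(i)} $V_i(\m_i)\le n$;
\emph{(ii)} $V_i(\x)\le9n$ if $\norm{\x-\m_i}_{\Sg_i^{-1}}\le1/4$;
\emph{(iii)} $\norm{\x-\m_i}_{\Sg_i^{-1}}\le3(2n+V_i(\x))$;
\emph{(iv)} $\Sg_i\preceq\sigma^2\bm I$.
\end{lemma}
\smallskip
\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}
\smallskip

The second describes how the moments respond to the multipliers and to time.

\smallskip
\begin{lemma}[Sensitivity]\label{lem:sens}
Let $\m,\Sg$ be the moments at $(\w,s)$.

\emph{(i)} If $\nu:=\norm{\vv}_{\Sg}<1$, the moments at $(\w+\vv,s)$ satisfy
\begin{gather*}
(1-\nu)^2\Sg\preceq\Sg'\preceq(1-\nu)^{-2}\Sg,\\
\norm{\m'-\m-\Sg\vv}_{\Sg^{-1}}\le\nu^2/(1-\nu).
\end{gather*}

\emph{(ii)} If $\delta|s'-s|/\sigma\le\gamma$, the moments at $(\w,s')$ satisfy
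\begin{gather*}
e^{-6\gamma}\Sg\preceq\Sg'\preceq e^{6\gamma}\Sg,\\
\norm{\m'-\m}_{\Sg^{-1}}\le\sqrt N\,\gamma e^{3\gamma}.
\end{gather*}
\end{lemma}
\smallskip
\begin{proof}
See Appendix~\ref{app:sens}.
\end{proof}

\subsection{Distributed dual-regularized Newton iteration}
Fix a time step $h>0$, and choose $\epsilon=\mu\sigma^2$ with
\begin{equation}\label{eq:sigma}
\sigma=16\sqrt N\,h\,\delta .
\end{equation}
All nodes hold the same \emph{state} $(s,\w,\xh,\Sm)$, in which $\xh\in\reals^n$ estimates the minimizer and $\Sm_i\succ0$ estimates $\Sg_i$. We call the state \emph{centered} if $\sum_i\w_i=\zero$ and the moments at $(\w,s)$ satisfy
\begin{equation}\label{eq:centered}
\norm{\m-\one\otimes\xh}_{\Sg^{-1}}\le\tfrac1{10},\qquad
\tfrac12\Sg\preceq\Sm\preceq2\Sg .
\end{equation}

\smallskip
\noindent{\sf Distributed Dual-regularized Newton Iteration}\hrule
\begin{enumerate}
\item[\bf 1.] Advance: $s$ increases by at most $h$.
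\item[\bf 2.] Local update: node $i$ computes $\m_i,\Sg_i$ at $(\w_i,s)$. Its \emph{report} consists of the entries of
\[
\Sm_i^{-1/2}(\m_i-\xh)\quad\text{and}\quad\Sm_i^{-1/2}\Sg_i\Sm_i^{-1/2},
\]
rounded to the nearest multiples of $1/(300nN)$.
\item[\bf 3.] Communication: the reports are flooded. Every node undoes the changes of coordinates and obtains approximations $\tilde\m_i,\tilde\Sg_i$ for all $i$.
\item[\bf 4.] Correction: every node sets $\Sm\leftarrow\tilde\Sg$, and then
\begin{align*}
\xh&\leftarrow\Big(\sum_i\Sm_i^{-1}\Big)^{-1}\sum_i\Sm_i^{-1}\tilde\m_i,\\
\w&\leftarrow\w+\Sm^{-1}(\one\otimes\xh-\tilde\m).
\end{align*}
\end{enumerate}
\hrule
\smallskip

We will see that the reported entries lie in $[-3,3]$. All $N$ reports therefore fit in
\[
b_0:=\tfrac12Nn(n+3)\lceil\log_2(1800nN+1)\rceil
\]
bits, and an iteration takes $H:=D\lceil b_0/b\rceil$ rounds.

\section{Distributed Tracking}\label{sec:tracking}

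Algorithm~\ref{alg:main} repeats the iteration above, using prediction and correction rounds alike. It does not extrapolate the costs. Proposition~\ref{pr:exact} will show that, under Assumption~\ref{as:main}, extrapolation cannot compensate for the communication delay.

\begin{algorithm}[!ht]
\caption{Tracking by entropic dual regularization.}
\label{alg:main}
\footnotesize
\begin{algorithmic}[1]
\Require a time step $h\ge2H/R$, and $\sigma$ as in \eqref{eq:sigma}.
\State Agree on a centered state with $s=0$.
\Loop
\State Let $k$ be the index of the latest observed sample.
\State Perform steps 1--4, with $s\leftarrow\min\{s+h,k\}$ in step 1.
\EndLoop
\State Whenever an output is due, return $\xh$ from the last completed iteration.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

\begin{lemma}\label{lem:invariant}
Let Assumption~\ref{as:main} hold. Line~1 of Algorithm~\ref{alg:main} can be completed in finitely many rounds. An iteration that starts from a centered state has reports in $[-3,3]$ and ends in a centered state.
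\end{lemma}
\smallskip
\begin{proof}
Take a closed ball, with center $\z$ and radius $\varrho$, in the interior of all the domains. The costs $f_{i,0}$ are bounded on it, so $d_i(\w_i;0)\ge\ip{\w_i}{\z}+\varrho\norm{\w_i}/2-\text{const}$. Thus \eqref{eq:dual} is coercive and has a solution, at which the means agree. By continuity, some rational $(\w,\xh,\Sm)$ with $\sum_i\w_i=\zero$ satisfies, for all $i$,
\[
\norm{\m_i-\xh}_{\Sg_i^{-1}}<\tfrac1{10\sqrt N},\qquad\tfrac12\Sg_i\prec\Sm_i\prec2\Sg_i .
\]
These conditions are local. The nodes can scan a fixed enumeration of the rational candidates, flooding one veto bit for each, until one is accepted. The duration of this search affects only the transient.

Now start from a centered state. Apply Lemma~\ref{lem:sens}(ii) with $\gamma=1/(16\sqrt N)$, for which $e^{3\gamma}\le1.15$. After step~1,
\[
\norm{\m-\one\otimes\xh}_{\Sg^{-1}}\le1.15\big(\tfrac1{10}+\tfrac{1.15}{16}\big)\le\tfrac15
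\]
and $\frac13\Sm\preceq\Sg\preceq3\Sm$. Hence the reports lie in $[-3,3]$. Each entry is rounded by at most $1/(600nN)$, which gives
\[
\norm{\tilde\m-\m}_{\Sg^{-1}}\le0.01,\qquad0.99\,\Sg\preceq\tilde\Sg\preceq1.01\,\Sg .
\]
The new estimate $\xh'$ minimizes $\norm{\tilde\m-\one\otimes\x}_{\tilde\Sg^{-1}}$ over $\x$. Therefore the blocks of the step $\vv=\tilde\Sg^{-1}(\one\otimes\xh'-\tilde\m)$ add up to zero. Comparing with $\x=\xh$ yields
\[
\nu:=\norm{\vv}_{\Sg}\le(0.2+0.01)/0.99<0.22 .
\]
Let $\m',\Sg'$ be the moments after step~4. Then $\m'-\one\otimes\xh'$ equals
\[
(\m-\tilde\m)+(\Sg-\tilde\Sg)\vv+(\m'-\m-\Sg\vv).
\]
By Lemma~\ref{lem:sens}(i), its $(\Sg')^{-1}$-norm is at most
\[
\frac{1}{1-\nu}\Big(0.01+0.01\nu+\frac{\nu^2}{1-\nu}\Big)<\frac1{10}.
\]
The same lemma gives $\frac12\Sg'\preceq\tilde\Sg\preceq2\Sg'$.
\end{proof}
\smallskip

We can now state the counterpart of \eqref{eq:old}.

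\smallskip
\begin{proposition}[Convergence to $\x_k^*$]\label{pr:main}
Let Assumption~\ref{as:main} hold, let $b\ge1$, and run Algorithm~\ref{alg:main} with $h=2H/R$. After finitely many samples, the outputs of all nodes coincide, belong to $\bigcap_j\mathbb{X}_j$, and satisfy
\[
\norm{\x_{i,k}-\x_k^*}\le\Big(1+\frac{100\sqrt{nN}\,H}{\Np+\Nc}\Big)\frac{C_0\Ts}{\mu}.
\]
If $b\ge b_0$, then $H=D$.
\end{proposition}
\smallskip
\begin{proof}
We argue for any $h\ge2H/R$. In a centered state, $\xh=\frac35\m_i+\frac25\z_i$ for a point $\z_i$ with $\norm{\z_i-\m_i}_{\Sg_i^{-1}}\le\frac14$. Convexity and Lemma~\ref{lem:bias} give
\begin{equation}\label{eq:Vhat}
V_i(\xh)\le4.2\,n .
\end{equation}
In particular $\xh\in\mathbb{X}_i$. Because $\sum_i\w_i=\zero$, the function $\sum_iV_i$ is minimized at $\x_s^*$. It is non-negative and $N\sigma^{-2}$-strongly convex, so
\begin{equation}\label{eq:bias}
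\norm{\xh-\x_s^*}\le\sigma\sqrt{8.4\,n}\le48\sqrt{nN}\,h\delta .
\end{equation}

Say that an iteration starting after round $t$ is \emph{on time} if step~1 produces $s\ge t/R-1$. An iteration that is not on time has advanced $s$ by $h\ge2H/R$, whereas $t/R$ grows by $H/R$ per iteration. So some iteration is on time, and by induction all later ones are. After any round $t$, the last completed iteration started fewer than $2H$ rounds earlier. For large $t$, its state therefore satisfies
\begin{equation}\label{eq:lag}
t/R-1-h\le s\le\lfloor (t-1)/R\rfloor .
\end{equation}
At $t=kR+\Nc$ this gives $0\le k-s\le1+h$. By \eqref{eq:perturb} and \eqref{eq:bias}, the error is at most $(1+49\sqrt{nN}\,h)\delta$.
\end{proof}

\subsection{The exact tracking error}
A centered state also serves as a preconditioner. It turns the problems at nearby times into problems whose parameters are polynomial in $n$ and $N$, whatever the original costs are. Define
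\[
\Tm:=\Big(\sum_j\Sm_j^{-1}\Big)^{-1/2},\qquad\Lambda:=220\,nN .
\]

\begin{lemma}[Preconditioning]\label{lem:precond}
Take a centered state and sample indices $k_j$ with $|k_j-s|\le2h$. Write the minimizer of $\sum_jf_{j,k_j}$ as $\x^\circ=\xh+\Tm\y^\circ$. From the state, $f_{j,s}$ and $f_{j,k_j}$, node $j$ can form a convex $\Lambda$-Lipschitz function $G_j:\reals^n\to\reals$ with $|G_j(\zero)|\le5n$, such that $G:=\sum_jG_j$ has the following properties.

\emph{(i)} The point $\y^\circ$ minimizes $G$, and $\norm{\y^\circ}\le\Lambda/2$.

\emph{(ii)} If $G(\y)\le G(\y^\circ)+\eta$ with $\eta\le1$, then $\norm{\xh+\Tm\y-\x^\circ}\le2\sigma\sqrt\eta$.
\end{lemma}
\smallskip
\begin{proof}
See Appendix~\ref{app:precond}.
\end{proof}
\smallskip

The latest sample of node $j$ that can influence $\x_{i,k}$ has index $k-\tau_{ij}$, where
\[
\tau_{ij}:=\max\Big\{0,\Big\lceil\frac{\dist(i,j)-\Nc}{\Np+\Nc}\Big\rceil\Big\}.
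\]
Let $\bar\tau_i:=\frac1N\sum_j\tau_{ij}$ be the average delay.

\smallskip
\begin{proposition}[Optimal error]\label{pr:exact}
\emph{(i)} For every $\alpha\in(0,1]$ there is a deterministic algorithm with $b=(nN/\alpha)^{O(n)}$ that, under Assumption~\ref{as:main}, achieves at all nodes
\[
e_i\le(\bar\tau_i+\alpha)\,C_0\Ts/\mu .
\]
\emph{(ii)} For every node $i$ and every algorithm, even with unbounded packets, there are quadratic costs satisfying \cite[Assumption~2]{source} with $L=\mu$ for which $e_i\ge\bar\tau_i\,C_0\Ts/\mu$ almost surely.
\end{proposition}
\smallskip
\begin{proof}
\emph{(i)} Let $\tau:=\lceil D/R\rceil$, so that $\tau_{ij}\le\tau\le N$. Use $b_0$ bits of each packet to run Algorithm~\ref{alg:main} with $h=2\tau$. Call \emph{frame $k$} the state left by the last iteration completed by round $kR$. By \eqref{eq:lag}, for large $k$, Lemma~\ref{lem:precond} applies to frame $k$ with any $k_j\in[k,k+\tau]$.

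Set $\eta:=(\alpha\delta/(2\sigma))^2$, and note that $1/\eta=O(N^3/\alpha^2)$. Fix an $\eta/(2N\Lambda)$-net of the ball $\norm{\y}\le\Lambda$ with at most $(1+4N\Lambda^2/\eta)^n$ points. On observing sample $k'$, node $j$ forms $G_j$ for $f_{j,k'}$ in each of the frames $k'-\tau,\dots,k'$. It tabulates these functions on the net with accuracy $\eta/(4N)$, and the tables are forwarded along shortest paths. In each round a link carries at most $N(\tau+1)$ tables, which take $(nN/\alpha)^{O(n)}$ bits.

When $\x_{i,k}$ is due, node $i$ holds the table of every $f_{j,k-\tau_{ij}}$ in frame $k-\tau$. It selects the net point $\y$ with the smallest tabulated sum and outputs $\xh+\Tm\y$. Since $G$ is $N\Lambda$-Lipschitz, $G(\y)\le G(\y^\circ)+\eta$. By Lemma~\ref{lem:precond}, the output is within $\alpha\delta$ of the minimizer of $\sum_jf_{j,k-\tau_{ij}}$. By \eqref{eq:perturb}, that minimizer is within $\bar\tau_i\delta$ of $\x_k^*$.

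\emph{(ii)} Fix a sample $k\ge\lceil D/R\rceil$, a number $\theta\in(0,1)$, a unit vector $\uv$ and a uniform random sign $\xi$. Let
\[
f_j(\x;t)=\tfrac\mu2\norm{\x}^2-\xi\psi_j(t)\ip{\uv}{\x}.
\]
Here $\psi_j$ is smooth with $|\dot\psi_j|\le C_0$. It vanishes up to time $t_{k-\tau_{ij}}$, equals $\theta C_0\Ts\tau_{ij}$ at $t_k$, and then returns to zero. The output $\x_{i,k}$ does not depend on $\xi$, while $\x_k^*=\xi\theta\bar\tau_i\delta\uv$. So the error is at least $\theta\bar\tau_i\delta$ with probability at least $1/2$.

Repeat this on disjoint time intervals, with independent signs and $\theta\to1$. The probability bound holds conditionally on the seed and the past, so almost surely the event occurs infinitely often. By Fubini's theorem, the same is true for some fixed sequence of signs.
\end{proof}

\subsection{Communication complexity}
The ADMM of \cite{source} sends $O(n)$ real numbers per packet. Packets of that length also suffice here, with logarithmically many bits per number. We combine Lemma~\ref{lem:precond} with the center-of-gravity method, whose use for communication-limited optimization goes back to \cite{tsitsiklis}.

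\smallskip
\begin{proposition}[Short packets]\label{pr:short}
Let Assumption~\ref{as:main} hold and $\alpha\in(0,1]$. There are
\[
b=O\big(n\log(nN/\alpha)\big),\qquad\Theta=O\big(Dn\log(nN/\alpha)\big)
\]
and a deterministic algorithm with $e_i\le(\alpha+1+2\Theta/R)\delta$ at all nodes. If $\Nc\ge\Theta$, one can achieve $e_i\le\alpha\delta$.
\end{proposition}
\smallskip
\begin{proof}
Use one bit of each packet to run Algorithm~\ref{alg:main}, with $H=Db_0$ and $h=2H$. Then $\eta:=(\alpha\delta/(2\sigma))^2$ satisfies $\log(1/\eta)=O(\log(nN/\alpha))$.

The other bits are used in \emph{epochs}. An epoch freezes the latest sample and the latest state. By \eqref{eq:lag}, Lemma~\ref{lem:precond} eventually applies to them. Starting from the ball $\norm{\y}\le\Lambda$, the nodes repeat the following step $Q:=\lceil3n\log(4N\Lambda^2/\eta)\rceil$ times.

At the centroid $\y$ of the current set, node $j$ rounds $G_j(\y)$ and a subgradient to a common grid. The rounded numbers are summed exactly along a breadth-first tree and broadcast back, in $2D$ rounds. With $O(\log(nN/\alpha))$ bits per number, the summed value has error at most $\eta/4$, and the summed subgradient $\tilde\g$ has error at most $\eta/(8\Lambda)$. All nodes then discard the half-space $\{\z:\ip{\tilde\g}{\z-\y}\ge0\}$. If $\tilde\g=\zero$, they discard a fixed half-space through $\y$.

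By (F2) in Appendix~\ref{app:facts}, a step retains at most a fraction $1-1/e$ of the volume. Hence some step discards a point $\z$ with $\norm{\z-\y^\circ}\le\eta/(4N\Lambda)$. At that step,
\[
G(\y)\le G(\z)+\eta/4\le G(\y^\circ)+\eta/2 .
\]
The centroid with the smallest rounded value is thus $\eta$-optimal. By Lemma~\ref{lem:precond}, it gives the minimizer of the frozen problem to within $\alpha\delta$.

An epoch lasts $\Theta:=2DQ$ rounds. If epochs run back to back, the last completed one refers to a sample at most $1+2\Theta/R$ periods old, and \eqref{eq:perturb} gives the first bound. If $\Nc\ge\Theta$, start one epoch at each sample.
\end{proof}
\smallskip

Propositions~\ref{pr:main} and~\ref{pr:short} contain a power of $n$. Some such power is necessary on every graph.

\smallskip
\begin{proposition}[Lower bound]\label{pr:lower}
There is an absolute constant $c_0$ with the following property. Let $K\ge3$ be an integer with $n\ge c_0K^3\log(KNb)$. For every algorithm with $b$-bit packets there are costs satisfying \cite[Assumption~2]{source}, with some finite $L$, such that almost surely
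\[
e_i\ge\frac1{256}\Big\lfloor\frac{(K-2)D}{\Np+\Nc}\Big\rfloor\frac{C_0\Ts}{\mu}\quad\text{for all }i .
\]
\end{proposition}
\smallskip
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Trade-offs}
As in \cite{source}, the weight $\epsilon$ balances speed against bias. One iteration absorbs a drift of $\sigma/(16\sqrt N\delta)$ samples, and the bias is at most $3\sqrt n\,\sigma$. Both are proportional to $\sqrt\epsilon$, and neither involves the size of the multipliers. This is why the choice $\epsilon\propto\Ts^2$ gives an error linear in $\Ts$.

A second trade-off concerns the packets. Fix a graph and horizons with $R\le D$, and let $n$ grow. By Proposition~\ref{pr:lower}, a guarantee that is uniform in $L$ and within a constant factor of $\delta D/R$ requires $\log b=\Omega(n)$. By Proposition~\ref{pr:exact}, $\log b=O(n\log(nN))$ is enough. For $b\ge b_0$ polynomial in $n$, the best factor lies between the orders $(n/\log n)^{1/3}$ and $\sqrt n$. We have not closed this gap, and we do not know whether the factor $\sqrt N$ in Proposition~\ref{pr:main} is necessary.

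Finally, our results account for communication only. Computing a mean and a covariance is generally more expensive than a proximal step. When $L/\mu$ is small, unregularized ADMM may also have a smaller error than the bounds of Propositions~\ref{pr:main} and~\ref{pr:short}.

\section{Conclusions}
Strong convexity and bounded drift suffice for distributed tracking with an error proportional to the sampling period, even over one-bit links. An entropic regularization of the dual removes the floor in \eqref{eq:old}, together with the smoothness assumption, the bound on the multipliers and the condition on the horizons. With large enough finite packets, the optimal error is the drift accumulated during the average communication delay. The exact power of the dimension for packets of polynomial size remains open.

\appendix

\subsection{Facts on log-concave densities}\label{app:facts}
Products, exponential tilts and linear marginals of log-concave densities are log-concave. We also use the following results, in which $Y$ is a real log-concave random variable with mean $0$ and variance $1$.

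(F1) $|\E Y^3|\le2$ \cite{bubeck}.

(F2) $\Prob(Y\ge0)\ge1/e$ (Gr\"unbaum's inequality), and the density of $Y$ is at most $1$ \cite[Section~5]{lovasz}.

(F3) If $V:\reals^n\to\reals\cup\{+\infty\}$ is $\sigma^{-2}$-strongly convex, then every $1$-Lipschitz function has variance at most $\sigma^2$ under the density proportional to $e^{-V}$. This is a case of the Brascamp--Lieb inequality \cite{brascamp}, which extends to non-smooth $V$ by approximation.

(F4) Let $\phi$ be smooth on a Euclidean space, with $\nabla^2\phi\succ0$ and $|\nabla^3\phi[\vv,\vv,\vv]|\le2\norm{\vv}_{\nabla^2\phi}^3$ for all $\vv$. If $\nu=\norm{\vv}_{\nabla^2\phi(\w)}<1$, then $\nabla^2\phi(\w+\vv)$ lies between $(1-\nu)^2\nabla^2\phi(\w)$ and $(1-\nu)^{-2}\nabla^2\phi(\w)$ \cite[Theorem~2.1.1]{nesterov}.

\subsection{Proof of Lemma~\ref{lem:bias}}\label{app:bias}
Estimates of this kind are standard \cite{kalai,lovasz}; we derive the constants that we need. Drop the node index, and let $\bm X$ have density proportional to $e^{-V}$.

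\emph{(i)} Let $V(\z)=0$ and $t\in(0,1)$. Since $V(\z+t(\x-\z))\le tV(\x)$, a change of variables gives $\E e^{(1-t)V(\bm X)}\le t^{-n}$. Jensen's inequality and the limit $t\to1$ yield $V(\m)\le\E V(\bm X)\le n$.

\emph{(ii)} The closed convex set $\{V\le9n\}$ has probability at least $8/9$. If $\x$ lies outside it, some half-space with $\x$ on its boundary has probability at most $1/9$. This half-space has the form $\{Y\ge y\}$, for a standardized marginal $Y$ and $|y|\le\norm{\x-\m}_{\Sg^{-1}}\le1/4$. By (F2) its probability is at least $1/e-1/4>1/9$, a contradiction.

\emph{(iii)} Assume $V(\x)<\infty$. Let $\varrho=\norm{\x-\m}_{\Sg^{-1}}$, and let $Y$ be a standardized marginal that takes the value $\varrho$ at $\x$. Put $t=1/(2n+V(\x))\le1/2$. The map $\uv\mapsto(1-t)\uv+t\x$ sends $\{Y\ge0\}$ onto $\{Y\ge t\varrho\}$ and increases $V$ by at most $tV(\x)$. Therefore
\[
\Prob(Y\ge t\varrho)\ge(1-t)^ne^{-tV(\x)}/e\ge e^{-2}.
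\]
Chebyshev's inequality gives $t\varrho\le e<3$.

\emph{(iv)} Apply (F3) to linear functions. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:sens}}\label{app:sens}
\emph{(i)} The second and third directional derivatives of $\sum_id_i$ are central moments of a log-concave variable. By (F1), we may apply (F4), which gives the bounds on $\Sg'$. Integrating them along the segment bounds the remainder by
\[
\int_0^1\big((1-t\nu)^{-2}-1\big)\nu\,dt=\frac{\nu^2}{1-\nu}.
\]

\emph{(ii)} Let $Y$ be a standardized marginal of one of our densities. By (F1) and (F4), the second derivative of $\log\E e^{tY}$ is at most $(1-|t|)^{-2}$ for $|t|<1$. Integrating twice,
\[
1+\tfrac18+\tfrac1{384}\E Y^4\le\E\cosh(Y/2)\le2e^{-1/2}.
\]
Hence $\E Y^4\le34$, and $Y^2$ has standard deviation at most $6$.

For $s\in(k,k+1)$, put $q=(f_{i,k+1}-f_{i,k})/\epsilon$. This function is $(\delta/\sigma^2)$-Lipschitz, so by (F3) its standard deviation is at most $\delta/\sigma$. Fix $\uv$ and let $Z=\ip{\uv}{\bm X}$. Differentiating under the integral and using Cauchy--Schwarz,
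\begin{align*}
|\partial_s\E Z|&=|\Cov(Z,q)|\le(\delta/\sigma)\sqrt{\Var Z},\\
|\partial_s\Var Z|&=|\Cov((Z-\E Z)^2,q)|\le6(\delta/\sigma)\Var Z .
\end{align*}
The second inequality integrates to the bounds on $\Sg'$. The first then gives $|\ip{\uv}{\m_i'-\m_i}|\le\gamma e^{3\gamma}\norm{\uv}_{\Sg_i}$ for all $\uv$, that is, $\norm{\m_i'-\m_i}_{\Sg_i^{-1}}\le\gamma e^{3\gamma}$. Summing the squares over $i$ completes the proof. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:precond}}\label{app:precond}
We regard functions of $\x$ also as functions of $\y$, through $\x=\xh+\Tm\y$. Then $\norm{\y}^2=\sum_j\norm{\x-\xh}^2_{\Sm_j^{-1}}$. By \eqref{eq:centered} and Lemma~\ref{lem:bias}(iv),
\begin{equation}\label{eq:norms}
\norm{\Tm\y}_{\Sg_j^{-1}}\le\sqrt2\norm{\y},\qquad\norm{\Tm\y}\le\sqrt2\,\sigma\norm{\y}.
\end{equation}
Let $U_j(\x)$ be $f_{j,k_j}(\x)/\epsilon-\ip{\w_j}{\x}$, shifted by a constant so that $U_j(\xh)=V_j(\xh)$. The sum $\sum_jU_j$ is minimized at $\x^\circ$. On $\mathbb{X}_j$,
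\[
|U_j(\x)-V_j(\x)|\le\frac{2h\delta}{\sigma^2}\norm{\x-\xh}\le\frac{\norm{\x-\xh}}{8\sigma}.
\]
Strong convexity and \eqref{eq:Vhat} give $\norm{\x-\xh}/\sigma\le\sqrt{2V_j(\x)}+3\sqrt n$. Together with Lemma~\ref{lem:bias}(ii) and \eqref{eq:norms}, this yields
\begin{equation}\label{eq:U}
U_j\ge\tfrac12V_j-n,\qquad U_j\le10n\ \text{ if }\norm{\y}\le\tfrac1{10}.
\end{equation}
Since $\sum_jU_j(\x^\circ)\le\sum_jU_j(\xh)\le5nN$, we obtain $\sum_jV_j(\x^\circ)\le12nN$. Lemma~\ref{lem:bias}(iii) then gives
\[
\norm{\y^\circ}\le\sqrt2\sum_j\big(\tfrac1{10}+6n+3V_j(\x^\circ)\big)\le60nN\le\tfrac\Lambda2 .
\]

The domains have a common interior point. So there are subgradients $\g_j$ of $U_j$ at $\y^\circ$, in the variable $\y$, with $\sum_j\g_j=\zero$. Write the subgradient inequality for $U_j$ at the point of norm $1/10$ in the direction of $\g_j$, and sum over $j$. By \eqref{eq:U}, $\frac1{10}\sum_j\norm{\g_j}\le11nN$, and hence $\norm{\g_j}\le\Lambda/2$.

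Define
\[
G_j(\y):=\min_{\z}\{U_j(\z)+\Lambda\norm{\y-\z}\}.
\]
This function is convex and $\Lambda$-Lipschitz, and $-n\le G_j\le U_j$. In particular $|G_j(\zero)|\le5n$. If $\z_j$ attains the minimum, strong convexity gives
\begin{multline*}
G_j(\y)\ge U_j(\y^\circ)+\ip{\g_j}{\y-\y^\circ}\\
+\frac{\norm{\Tm(\z_j-\y^\circ)}^2}{2\sigma^2}+\frac\Lambda2\norm{\y-\z_j}.
\end{multline*}
Sum over $j$. The linear terms cancel and $G(\y^\circ)\le\sum_jU_j(\y^\circ)$, so $\y^\circ$ minimizes $G$. If $G(\y)\le G(\y^\circ)+\eta$, the same sum shows that $\norm{\Tm(\z_1-\y^\circ)}\le\sigma\sqrt{2\eta}$ and $\norm{\y-\z_1}\le2\eta/\Lambda$. By \eqref{eq:norms}, $\norm{\Tm(\y-\y^\circ)}\le2\sigma\sqrt\eta$ for $\eta\le1$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{pr:lower}}\label{app:lower}
We embed pointer chasing \cite{nisan} in the costs of two nodes $A$ and $B$ at distance $D$. Many chains are installed slowly, and a short push then selects one of them. The exponent $1/3$ comes from nearly orthogonal vectors, as in Nemirovski's bound for parallel optimization \cite{nemirovski}.

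Let $p:=\lfloor(K-2)D/R\rfloor$. We may assume $p\ge1$. Set
\begin{gather*}
r:=p\delta/2,\qquad\rho:=r/32,\qquad\beta:=1/(8K),\\
W:=9N^3K^2b,\qquad M:=16K^2W .
\end{gather*}
Let $d:=\lceil300K^2\log M\rceil$. By Hoeffding's inequality for random signs and a union bound, there are unit vectors $\vv_1,\dots,\vv_M\in\reals^d$ with $|\ip{\vv_a}{\vv_{a'}}|\le\beta$ for $a\ne a'$. For large enough $c_0$ we have $(K+1)d\le n$, so $\x$ contains disjoint blocks $\x^0,\dots,\x^K\in\reals^d$. Put $\y^j=\x^j/\rho$ for $j\in\{0,K\}$, and $\y^j=\sqrt K\x^j/\rho$ otherwise.

\smallskip
\emph{The costs.} Draw $a_0\in\{1,\dots,M\}$ and maps $\pi_1,\dots,\pi_K$ of this set into itself, all uniformly and independently. Let $a_j=\pi_j(a_{j-1})$. Let $P_j(\x)$ be the distance from $(\y^{j-1},\y^j)$ to the convex hull of the pairs $(\vv_a,\vv_{\pi_j(a)})$, $a=1,\dots,M$.

The sums of the $P_j$ over odd $j$ and over even $j$ are convex and $(K/\rho)$-Lipschitz in $\x$. Convolve them with a fixed smooth probability density of small enough compact support. This gives convex $(K/\rho)$-Lipschitz functions $\Phi_A$ and $\Phi_B$, with uniformly bounded Hessians, that are within $\rho/(24r)$ of the respective sums. Put $\Phi_i=0$ at the other nodes, and let
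\[
\frac{f_i(\x;t)}{\mu}=\frac{\norm{\x}^2}2-\psi(t)\,r\ip{\vv_{a_0}}{\x^0}+3\chi(t)Nr\rho\,\Phi_i(\x).
\]
Thus $A$ owns the odd maps and $B$ owns the even ones.

In an \emph{episode}, $\chi$ first rises smoothly from $0$ to $1$ over $3NKp$ sampling periods. Then $\psi$ does so over $p$ periods, ending at some sample $k$. Afterwards they return to zero in turn, at the same speeds. The slopes can be kept below twice their averages, which ensures $\norm{\nabla_{t\x}f_i}\le C_0$. We concatenate episodes with independent draws.

\smallskip
\emph{The minimizer reveals $a_K$.} Evaluate $\y^j$ and $P_j$ at $\x_k^*$, and let $P=\sum_jP_j$. Write the projection of $(\y^{j-1},\y^j)$ onto its hull as a convex combination of the pairs, and let $1-\omega_j$ be the weight of the index $a_{j-1}$. Near orthogonality gives
\begin{align}
\ip{\y^{j-1}}{\vv_{a_{j-1}}}&\le1-(1-\beta)\omega_j+P_j,\label{eq:in}\\
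\ip{\y^{j}}{\vv_{a_{j}}}&\ge1-(1+\beta)\omega_j-P_j.\label{eq:out}
\end{align}
The point with $\y^j=\vv_{a_j}$ for all $j$, and zeros in the unused coordinates, has squared norm at most $3\rho^2$ and lies in every hull. The convolution changes $\sum_if_{i,k}/(N\mu)$ by at most $\rho^2/4$. Comparing the objective at this point and at $\x_k^*$, and using \eqref{eq:in} for $j=1$, we get
\[
(1-\beta)\omega_1+2P\le2\rho/r=1/16 .
\]
By \eqref{eq:in} and \eqref{eq:out},
\[
(1-\beta)\omega_{j+1}\le(1+\beta)\omega_j+P_j+P_{j+1}.
\]
Iterating, $(1-\beta)\omega_K\le\frac1{16}\big(\frac{1+\beta}{1-\beta}\big)^K$, so $\omega_K\le0.1$. Consequently
\[
\norm{\y^K-\vv_{a_K}}\le2\omega_K+P_K<1/4 .
\]
Distinct vectors $\vv_a$ are more than $1$ apart. Hence any estimate within $\rho/4=p\delta/256$ of $\x_k^*$ identifies $a_K$ by nearest-neighbor decoding of its block $K$.

\smallskip
\emph{Reduction to two players.} Fix a node $i$, the random seed and all earlier episodes. Let $\Pi_0$ list the packets that $A$ and $B$ send in the current episode before the first of the $p$ samples of the push is observed. It is a function of the maps, and so is independent of $a_0$.

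The output $\x_{i,k}$ is due $(p-1)R+\Nc\le(K-2)D$ rounds later. Split these rounds into $K-2$ phases of at most $D$ rounds each. Let $\Pi_j$ extend $\Pi_0$ by the packets of $A$ and $B$ in the first $j$ phases. The other nodes can be simulated from $a_0$ and these packets. Because $\dist(A,B)=D$, what either player sends in phase $j$ depends only on its own maps, $a_0$ and $\Pi_{j-1}$.

At least one of the players can compute $\x_{i,k}$. In an extra phase $K-1$, let that player announce the parity of the index decoded from it. Using $R\le pR\le KD$, the length of $\Pi_{K-1}$ in bits is at most
\[
2Nb\big((3NKp+1)R+KD\big)+1\le W .
\]

\smallskip
\emph{The chain cannot be followed.} We use the standard total variation argument for pointer chasing; see \cite{yehudayoff}. For a partial transcript $\Pi$, let $\Delta_j(\Pi)$ be the expected total variation distance between the uniform law and the law of $a_j$ given $(a_0,\dots,a_{j-1},\Pi)$. Each such conditioning imposes separate restrictions on the odd maps and on the even maps. So the two players' inputs remain independent.

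The $M$ values of $\pi_{j+1}$ are independent and uniform given $a_0,\dots,a_{j-1}$, and $\Pi$ has at most $W$ bits. By subadditivity of entropy, their conditional laws given $(a_0,\dots,a_{j-1},\Pi)$ have an average divergence of at most $W/M$ from the uniform law. By Pinsker's and Jensen's inequalities, their average total variation distance from it is at most $\sqrt{W/M}$.

For $j\ge1$, the index $a_j$ is determined by the other player, so it is conditionally independent of $\pi_{j+1}$. Averaging the index with the law of $a_j$, instead of uniformly, adds at most $\Delta_j(\Pi)$. Thus
\begin{equation}\label{eq:tv}
\Delta_{j+1}(\Pi)\le\Delta_j(\Pi)+\sqrt{W/M}.
\end{equation}
The same argument, with $a_0$ uniform and independent of $(\pi_1,\Pi_0)$, gives $\Delta_1(\Pi_0)\le\sqrt{W/M}$.

Let $\Pi_j'$ consist of $\Pi_{j-1}$ and the phase-$j$ message of the owner of $\pi_{j+1}$. By conditional independence, this message does not change the conditional law of $a_j$, and the other player's message does not change that of $a_{j+1}$. That is, $\Delta_j(\Pi_j')=\Delta_j(\Pi_{j-1})$ and $\Delta_{j+1}(\Pi_j)=\Delta_{j+1}(\Pi_j')$. Applying \eqref{eq:tv} to $\Pi_j'$ for $j=1,\dots,K-1$,
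\[
\Delta_K(\Pi_{K-1})\le K\sqrt{W/M}=1/4 .
\]
Since $M$ is even, the announced parity is wrong with probability at least $1/4$.

Hence, in every episode and conditionally on the past, $\norm{\x_{i,k}-\x_k^*}\ge p\delta/256$ with probability at least $1/4$. Almost surely, this happens infinitely often at each node. Fubini's theorem gives a fixed sequence of episodes with the same property. \hfill$\blacksquare$

\end{document}
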